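\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Xb}{\overline{\mathbb{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jn}{\langle n\rangle}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\KED}{\mathsf{KED}}
\renewcommand{\Re}{\mathrm{Re}\,}

\begin{document}

\title{Existence and Optimal Convergence Exponent of Koopman--Luenberger Observers for Hyperbolic Systems and Diophantine Tori with Linear Outputs}
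\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Koopman--Luenberger observer applies a bounded gain to a nonlinear system lifted to a reproducing kernel Hilbert space (RKHS), and requires only the state readout to converge. We ask \emph{which systems admit such an observer, and how fast it can be}, for smooth dynamics on a bounded trapping region and a Sobolev RKHS.
With outputs linear in the state, a positive Lyapunov exponent prevents every gain from converging uniformly in the initial state. If there is a linearly unstable periodic orbit, the same is true for an open dense set of nonlinear outputs of any dimension.
For an exponentially attracting limit cycle or Diophantine torus, a convergent observer exists exactly when every harmonic of the state appears in the output.
If, in addition, the output is linear and there are infinitely many harmonics, then the supremum of the exponents $q$ for which the worst-case error can be made $O(t^{-q})$ is $p=\liminf\log|X_n|/\log|Y_n|\le1$, where $X_n$ and $Y_n$ are the nonzero Fourier coefficients of the state and the output. One explicit gain achieves every $q<p$. The operator Lyapunov inequality used for synthesis is then solvable for $p>1/2$ and unsolvable for $p<1/2$.
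These results classify all Axiom~A systems with linear outputs on such regions.
\end{abstract}

\begin{IEEEkeywords}
Koopman operator, detectability, observer synthesis, convergence rate, limit cycles, Lyapunov exponents.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
The Koopman semigroup turns a nonlinear system into a linear one on a function space, and thereby invites the use of linear observers \cite{surana,mohet,survey}. The classical theory is, however, restrictive. With finitely many outputs and a bounded gain, the lifted error can decay exponentially only if the non-decaying part of the dynamics is finite-dimensional \cite[Ch.~8]{curtain}. A single limit cycle already violates this condition.

Tang \cite{tang} recently proposed to require convergence only of the $d$ state components read from the lifted error. This gives the notions of \emph{Koopman strong and exponential detectability}, and an \emph{operator Lyapunov inequality} from which a \emph{Koopman--Luenberger observer} is synthesized. The method is tested on a stable reactor, the van der Pol oscillator and the Lorenz system. Detectability is assumed in that synthesis. Deciding whether it holds meets three difficulties.
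\begin{enumerate}[label=(\roman*)]
\item \textit{No spectral criterion.} The lifted error may persist or grow in directions that the readout does not see. An impossibility proof therefore cannot presuppose a stable observer.
\item \textit{Weakly visible modes.} The harmonics of a smooth oscillation decay faster than every power. A bounded gain damps the high harmonics very slowly.
\item \textit{No frequency gap.} On a quasi-periodic torus of dimension at least two, the Koopman eigenvalues are dense in the imaginary axis.
\end{enumerate}

This paper asks \emph{for which dynamics the readout can be made to converge, and at what rate}. For hyperbolic systems with linear outputs there are three possibilities: exponential convergence, convergence with an explicit optimal exponent $p\le1$, or no convergent observer. Within this class, the infinite-dimensional lift gains limit cycles with infinitely many harmonics and nothing else.

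\paragraph{Related work}
Surana and Banaszuk \cite{surana} assume that finitely many Koopman eigenfunctions span the state and the output. Mohet et al.\ \cite{mohet} remove this assumption and obtain arbitrary exponential rates, for holomorphic systems with a stable nonresonant equilibrium. Obstructions to finite-dimensional linear immersions \cite{liu} concern autonomous models, and do not cover an infinite-dimensional filter driven by the output. Koltai and Kunde \cite{koltai} study linear prediction in the mean-square sense for measure-preserving systems.

The closest results on rates concern infinite banks of oscillators. The conflict between strict properness and exponential tracking of all harmonics is known in repetitive control \cite{hara}. Zuyev and Kalosha \cite{zuyev} prove polynomial convergence of an observer, assuming a uniform frequency gap and a polynomial lower bound on the output coefficients. Paunonen \cite{paunonen} obtains regulation rates under a uniform gap; his bound is $1/\log t$ when the coupling to the harmonics is exponentially small. Chill et al.\ \cite{chill} derive decay of the whole state from non-uniform Hautus conditions, with power laws when these conditions are polynomial. Such polynomial bounds fail here by (ii), and the gap may fail by (iii). We nevertheless obtain a power law for the readout, with a matching lower bound over all gains. Our construction borrows collocated damping \cite{benchimol} and the rational-function estimate behind the Kreiss matrix theorem \cite{leveque,spijker}.

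\paragraph{Contributions of this work}
All results are for smooth systems on a bounded trapping region. The negative results concern the worst case over initial states.
\begin{enumerate}[label=(\roman*)]
\item With linear outputs and a positive Lyapunov exponent, no Koopman--Luenberger observer converges (Theorem~\ref{th:never}). With a linearly unstable periodic orbit, no number of generic nonlinear sensors suffices (Theorem~\ref{th:generic}).
\item For exponentially attracting cycles and Diophantine tori, strong detectability is characterized (Theorem~\ref{th:ksd}), and a gain achieving every exponent below $p$ is constructed (Theorem~\ref{th:upper}).
\item If $p<1$, no linear filter has a larger exponent. With linear outputs and infinitely many harmonics, no bounded gain has an exponent above $1$ (Theorem~\ref{th:lower}). The Lyapunov inequality has the threshold $p=1/2$ (Corollary~\ref{cor:lyap}).
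\item Axiom~A systems with linear outputs are classified (Corollary~\ref{cor:class}). The van der Pol and Lorenz examples of \cite{tang} are shown not to be exponentially detectable (Section~\ref{sec:ex}).
\end{enumerate}

\paragraph{Notation}
We write $a\lesssim b$ for an inequality up to a constant independent of time and of the mode index. For $n\in\mathbb Z^r$, $\jn=1+|n|$. A sequence is \emph{rapidly decreasing} if it is $O(\jn^{-j})$ for every $j$. The torus $\T^r=(\R/2\pi\mathbb Z)^r$ carries its probability Haar measure. The real inner product $\ip{\cdot}{\cdot}$ is extended \emph{bilinearly} to complex vectors. A star on a matrix is the conjugate transpose, and a tilde denotes a Laplace transform.

\section{Preliminaries on Koopman--Luenberger Observers}\label{sec:prelim}
Consider
\begin{equation}\label{eq:sys}
\dot x=f(x),\quad y=h(x),\quad x\in\X\subset\R^d,\ y\in\R^m,
\end{equation}
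with flow $S^t$. Throughout, $\X$ is a bounded connected open set with Lipschitz boundary, $f$ and $h$ are $C^\infty$ near $\Xb$, and $\X$ is a \emph{trapping region}: $S^t(\Xb)\subset\X$ for $t>0$. Redundant sensors are discarded, so the components of $h$ are linearly independent on $\X$. The output is \emph{linear} if $h(x)=Hx$. This covers the measurement of state components, as in all the examples of \cite{tang}.

\subsection{The Lifted System and Its Observer}
Fix $s>d/2$, and let $Z=H^s(\X)$ be equipped with any equivalent Hilbert norm. This is an RKHS, whose kernel sections $\kappa_x$ depend continuously on $x\in\Xb$. The Koopman semigroup $K^tg=g\circ S^t$ is strongly continuous on $Z$ \cite{tang}. Its adjoint $T^t$ has a generator $A$ and satisfies $T^t\kappa_x=\kappa_{S^t(x)}$. Bounded operators $C$ and $E$ are defined by $C\kappa_x=h(x)$ and $E\kappa_x=x$.

\begin{definition}[\cite{tang}]
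The \emph{Koopman--Luenberger observer} with gain $L\in\mathcal B(\R^m,Z)$ is
\begin{equation}\label{eq:obs}
\dot{\hat z}=A\hat z+L(y-C\hat z),\qquad\hat x=E\hat z.
\end{equation}
Let $\check T^t$ be generated by $\check A=A-LC$. The system is \emph{Koopman strongly detectable} ($\KSD$) if, for some $L$, $E\check T^t\eta\to0$ for all $\eta\in Z$. It is \emph{Koopman exponentially detectable} ($\KED$) if, for some $L$, $\|E\check T^t\|$ decays exponentially.
\end{definition}

The \emph{operator Lyapunov inequality} of \cite{tang} asks, after rescaling, for a gain $L$ and a bounded $P\succeq0$ such that
\begin{equation}\label{eq:lyap}
2\ip{\check A\eta}{P\eta}\le-|E\eta|^2,\qquad\eta\in\mathcal D(A).
\end{equation}
For a given $L$, it is solvable if and only if
\begin{equation}\label{eq:L2}
\int_0^\infty|E\check T^t\eta|^2\dd t\lesssim\|\eta\|^2,\qquad\eta\in Z.
\end{equation}
One direction follows by integration, and the other by taking the Gramian as $P$. Positivity of $P$ on $(\ker E)^\perp$, also required in \cite{tang}, is then automatic.

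\subsection{The Observer as a Linear Filter}
\begin{definition}\label{def:filter}
A \emph{linear filter} is an estimator
\[
\hat x(t)=Dy(t)+\int_0^tk(u)y(t-u)\dd u,
\]
with a matrix $D$ and a continuous matrix function $k$ of unrestricted growth. It is \emph{strictly proper} if $D=0$. Its error from the initial state $x$ is $e(t,x)=\hat x(t)-S^t(x)$, and its \emph{worst-case error} is $\ve(t)=\sup_{x\in\X}|e(t,x)|$. It is \emph{convergent} if
\[
\lim_{t\to\infty}\ \sup_{x\in\X}\int_t^{t+1}|e(u,x)|\dd u=0.
\]
\end{definition}

Started at $\hat z(0)=0$, the observer \eqref{eq:obs} is a strictly proper filter with
\begin{equation}\label{eq:KLfilter}
k(t)=E\check T^tL,\qquad e(t,x)=-E\check T^t\kappa_x.
\end{equation}
In particular $\ve(t)\lesssim\|E\check T^t\|$. We prove upper bounds for $\|E\check T^t\|$, which cover every initialization, and lower bounds for $\ve(t)$. The finite-order observers computed in \cite{tang} are also strictly proper filters.

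\begin{lemma}\label{lem:conv}
If $L$ realizes $\KSD$ or solves \eqref{eq:lyap}, then the filter \eqref{eq:KLfilter} is convergent.
\end{lemma}
\begin{proof}
In the first case, the operators $E\check T^t$ tend strongly to zero and are uniformly bounded. In the second case, the same is true of the operators $\eta\mapsto E\check T^{t+(\cdot)}\eta\in L^2(\R_+,\R^d)$, by \eqref{eq:L2}. Such convergence is uniform on the compact set $\{\kappa_x:x\in\Xb\}$.
\end{proof}

The next lemma resolves difficulty (i): the error of a filter controls its kernel.

\begin{lemma}\label{lem:kernel}
For every linear filter, $k=\dot a+b$, where $a$ is $C^1$, $b$ is continuous, and
\[
|a(t)|+|b(t)|\lesssim\int_\X|e(t,x)|\dd x.
\]
\end{lemma}
\begin{proof}
The operator $\partial_t-f\cdot\nabla$ annihilates $g(S^{t-u}(x))$ for every smooth $g$. Hence
\[
(\partial_t-f\cdot\nabla)e(t,x)=k(t)h(x).
\]
By linear independence, there is $\rho\in C_c^\infty(\X)^m$ with $\int h\rho^\top\dd x=I$. Multiply by $\rho^\top$ and integrate by parts. This gives the claim, with $j$th columns $a_j=\int e\rho_j\dd x$ and $b_j=\int e\,\mathrm{div}(\rho_jf)\dd x$.
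\end{proof}

\begin{remark}[Choice of kernel]
The linear--radial space $\{\sum_jx_jg_j:g_j\in H^s(\X)\}$, also used in \cite{tang}, equals $H^s(\X)$ when $0\notin\Xb$. Lemma~\ref{lem:conv} needs only the continuity of $x\mapsto\kappa_x$. Thus Section~\ref{sec:never} applies to that space even when $0\in\X$.
\end{remark}

\section{Obstructions to Koopman Detectability}\label{sec:never}

\subsection{Unstable Pairs and the Transfer Function}
\begin{definition}
An \emph{unstable pair} of rate $\gamma>0$ consists of two distinct trajectories $x,x':\R\to\X$ with $|x(t)-x'(t)|\lesssim\e^{\gamma t}$ for $t\le0$. We put $\xi=x-x'$ and $\zeta=h(x)-h(x')$.
\end{definition}

The functions $\xi$, $\zeta$ and $\dot\zeta$ are $O(\min\{1,\e^{\gamma t}\})$. Their two-sided Laplace transforms therefore converge for $0<\Re\lambda<\gamma$. Let
\[
\chi=\lim_{t\to\infty}\frac1t\log\max_{x\in\Xb}|\mathrm DS^t(x)|.
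\]
If some trajectory has a positive Lyapunov exponent, then $\chi>0$.

\begin{lemma}\label{lem:pair}
If $\chi>0$, then an unstable pair exists.
\end{lemma}
\begin{proof}
We use two published results. First, for a continuous subadditive function over a semiflow on a compact metric space, the uniform growth rate is the supremum of the growth rates of the ergodic measures \cite{schreiber}. So some ergodic measure has a positive Lyapunov exponent. Its support is a compact invariant subset of $\X$.

Second, for a $C^2$ diffeomorphism of a compact manifold and an invariant probability measure, almost every point with a positive exponent has a local unstable manifold of positive dimension, whose points approach its backward orbit exponentially \cite{ruelle}. Apply this to $S^1$, after extending $f$ to a large flat torus containing $\Xb$. We obtain a trajectory $x$ in the support and a second trajectory $x'$ approaching it exponentially as $t\to-\infty$. Then $x'(t)\in\X$ for all very negative $t$, and hence for all $t$.
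\end{proof}

\begin{proposition}[Interpolation along unstable pairs]\label{prop:interp}
For every convergent linear filter, there is a holomorphic matrix function $G$ on $\Re\lambda>0$ such that $G(\lambda)\to D$ as $\lambda\to+\infty$ along the reals, and
\begin{equation}\label{eq:interp}
\tilde\xi(\lambda)=G(\lambda)\tilde\zeta(\lambda),\qquad0<\Re\lambda<\gamma,
\end{equation}
for every unstable pair of rate $\gamma$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:kernel}, $\sup_t\int_t^{t+1}(|a|+|b|)<\infty$. Hence
\[
G(\lambda)=D-a(0)+\int_0^\infty\e^{-\lambda u}\bigl(\lambda a(u)+b(u)\bigr)\dd u
\]
is holomorphic on $\Re\lambda>0$. It tends to $D$ because $a$ is continuous at $0$.

Start the filter at time $-\tau$ on each trajectory of the pair, and subtract. After integration by parts, for $t\ge-\tau$,
\begin{align*}
&\xi(t)+e(t+\tau,x(-\tau))-e(t+\tau,x'(-\tau))\\
&\quad=(D-a(0))\zeta(t)+a(t+\tau)\zeta(-\tau)\\
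&\qquad+\int_0^{t+\tau}\bigl[a(u)\dot\zeta(t-u)+b(u)\zeta(t-u)\bigr]\dd u.
\end{align*}
Let $\tau\to\infty$. Both errors and the term $a(t+\tau)\zeta(-\tau)$ tend to zero in $L^1_{\rm loc}(\mathrm dt)$, and the integral converges absolutely. Thus
\[
\xi=(D-a(0))\zeta+a*\dot\zeta+b*\zeta\quad\text{a.e. on }\R.
\]
Taking two-sided Laplace transforms gives \eqref{eq:interp}.
\end{proof}

\subsection{Linear Outputs}
\begin{theorem}[Instability excludes every gain]\label{th:never}
Suppose that $h(x)=Hx$ and that an unstable pair exists, as is the case when $\chi>0$. Then no strictly proper linear filter is convergent. In particular, the system is not $\KSD$, and \eqref{eq:lyap} has no solution.
\end{theorem}
\begin{proof}
For a convergent filter with $D=0$, \eqref{eq:interp} reads $(I-G(\lambda)H)\tilde\xi(\lambda)=0$. The determinant of $I-GH$ is holomorphic on $\Re\lambda>0$ and tends to $1$ at $+\infty$, so its zeros are isolated. Hence $\tilde\xi=0$ on the strip, and $\xi=0$. This contradicts $x\ne x'$. The last assertions follow from Lemma~\ref{lem:conv}.
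\end{proof}

Exponential detectability is restrictive even when $\chi\le0$.

\begin{proposition}[$\KED$ allows finitely many frequencies]\label{prop:ked}
Suppose that $h(x)=Hx$ and that the system is $\KED$. Then all trajectories $x:\R\to\X$ are trigonometric polynomials, with frequencies in one finite set.
\end{proposition}
\begin{proof}
Both $k$ and $\ve$ decay exponentially. Starting the observer at time $-\tau$ and letting $\tau\to\infty$ gives $x=k*Hx$ on $\R$. The distributional Fourier transform of $x$ is therefore supported on the real zeros of $w\mapsto\det(I-\tilde k(iw)H)$. This function is real-analytic and tends to $1$ at $\pm\infty$, so it has finitely many zeros. A bounded function whose Fourier transform has finite support is a trigonometric polynomial.
\end{proof}

\subsection{Generic Nonlinear Outputs}
Some hypothesis on the sensors is necessary. Take $h(x)=f(x)+x$ and a gain with $EL=I$. Then $E\check T^t=\e^{-t}E$, whatever the dynamics. The next theorem shows that such sensors are exceptional.

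\begin{theorem}[No number of generic sensors suffices]\label{th:generic}
Suppose that $\X$ contains a periodic orbit with a Floquet multiplier of modulus greater than $1$, or an equilibrium with at least two eigenvalues of positive real part. For every $m$, there is a $C^1$-open and $C^\infty$-dense set of outputs $h\in C^\infty(\Xb)^m$ for which no linear filter, strictly proper or not, is convergent.
\end{theorem}
\begin{proof}
Let $x^*$ be the periodic or constant trajectory, and $O$ its image. The strong unstable manifold of $x^*(0)$ meets infinitely many orbits. Indeed, for the equilibrium it has dimension at least two. For the periodic orbit it has positive dimension, and an orbit can revisit it only after a multiple of the period.

Choose trajectories $x^0,\dots,x^m$ on distinct orbits other than $O$, each forming an unstable pair of rate $\gamma$ with $x^*$. For real $\lambda\in(0,\gamma)$, define $\mu=(\mu_0,\dots,\mu_m)^\top$ by
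\[
\mu_i(g)=\int_\R\e^{-\lambda t}\bigl[g(x^i(t))-g(x^*(t))\bigr]\dd t.
\]
This map is continuous in the $C^1$ norm. Since $x^0\ne x^*$, we can fix $\lambda$ and a coordinate function $g_0$ with $\mu(g_0)\ne0$.

On $C_c^\infty(\X\setminus O)$, the $\mu_i$ are nonzero Radon measures carried by disjoint orbits. They are therefore linearly independent, and $\mu$ maps $C^\infty(\Xb)$ onto $\R^{m+1}$. It follows that
\[
\Delta(h)=\det\bigl[\mu(h_1),\dots,\mu(h_m),\mu(g_0)\bigr]
\]
is not identically zero. It is $C^1$-continuous and polynomial along every line, so $\{\Delta\ne0\}$ is open and dense as claimed.

If $\Delta(h)\ne0$, the components of $h$ are linearly independent. For a convergent filter, the row of \eqref{eq:interp} belonging to $g_0$ would express $\mu(g_0)$ as a linear combination of $\mu(h_1),\dots,\mu(h_m)$. This would force $\Delta(h)=0$.
\end{proof}

\section{Observer Synthesis on Quasi-Periodic Attractors}\label{sec:torus}

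\begin{definition}\label{def:qp}
The system has a \emph{quasi-periodic attractor} if there are $r\ge0$, a smooth embedding $\iota:\T^r\to\X$, a vector $\omega\in\R^r$, and constants $\alpha>0$, $\beta\ge0$ such that
\begin{enumerate}[label=(\roman*)]
\item $S^t(\iota(\theta))=\iota(\theta+\omega t)$;
\item the frequencies $\omega_n=n\cdot\omega$ satisfy $|\omega_n|\gtrsim\jn^{-\beta}$ for $n\ne0$;
\item $\sup_{x\in\X}\mathrm{dist}(S^t(x),\iota(\T^r))\lesssim\e^{-\alpha t}$.
\end{enumerate}
\end{definition}
This includes a hyperbolic sink ($r=0$) or a hyperbolic attracting limit cycle ($r=1$) whose basin contains $\Xb$. A quasi-periodic attractor is assumed up to the end of Subsection~\ref{subsec:opt}. The output may be nonlinear unless stated otherwise.

\subsection{Modal Representation}
We need a smooth asymptotic phase. For limit cycles it is classical \cite{guckenheimer,kvalheim}. A proof is included to supply the Sobolev estimate.

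\begin{lemma}\label{lem:phase}
There is a smooth map $\vartheta:\Xb\to\T^r$ with $\vartheta\circ\iota=\mathrm{id}$ and $\vartheta\circ S^t=\vartheta+\omega t$ such that, for every smooth $g$,
\[
\|K^tg-g\circ\iota(\vartheta+\omega t)\|_Z\lesssim\e^{-\alpha t/4}.
\]
\end{lemma}
\begin{proof}
Every trajectory $\R\to\X$ lies on the torus, where distinct trajectories stay a positive distance apart. By Lemma~\ref{lem:pair}, $\chi\le0$. Each higher derivative of $S^t$ solves the variational equation, with a forcing that is polynomial in the lower derivatives. By induction, every derivative of $S^t$ is $O(\e^{\delta t})$ for all $\delta>0$.

If $g$ vanishes on the torus, then $\|K^tg\|_{L^2}\lesssim\e^{-\alpha t}$. The interpolation inequality $\|\cdot\|_{H^j}^2\lesssim\|\cdot\|_{L^2}\|\cdot\|_{H^{2j}}$ gives
\begin{equation}\label{eq:vanish}
\|K^tg\|_{H^j}\lesssim\e^{-\alpha t/4}\quad\text{for every }j.
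\end{equation}
Let $\pi$ be a smooth map from a neighborhood of the torus to $\T^r$ with $\pi\circ\iota=\mathrm{id}$. For large $t$, put $\vartheta_t=\pi\circ S^t-\omega t$. Then $\partial_t\vartheta_t=K^t(\mathrm D\pi\,f-\omega)$, and \eqref{eq:vanish} applies to this function after a cutoff. Hence $\vartheta_t$ converges with all derivatives, at the rate $\e^{-\alpha t/4}$, to a map $\vartheta$ satisfying the two identities. Finally,
\[
K^tg=K^t(g-g\circ\iota\circ\pi)+g\circ\iota(\vartheta_t+\omega t).
\]
Apply \eqref{eq:vanish} to the first term and the convergence of $\vartheta_t$ to the second.
\end{proof}

For $n\in\mathbb Z^r$, define
\[
\phi_n=\e^{in\cdot\vartheta},\qquad\psi_n=\int_{\T^r}\e^{-in\cdot\theta}\kappa_{\iota(\theta)}\dd\theta.
\]
Then $K^t\phi_n=\e^{i\omega_nt}\phi_n$, $T^t\psi_n=\e^{i\omega_nt}\psi_n$, and $\ip{\phi_j}{\psi_n}=\delta_{jn}$. Also $\|\phi_n\|\lesssim\jn^s$ and $\|\psi_n\|\lesssim1$. The vectors
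\[
X_n=E\psi_n,\qquad Y_n=C\psi_n
\]
are the Fourier coefficients of $\iota$ and $h\circ\iota$, and are rapidly decreasing. Lemma~\ref{lem:phase} gives
\begin{equation}\label{eq:modal}
\begin{aligned}
ET^t\eta&=\textstyle\sum_n\e^{i\omega_nt}X_n\ip{\phi_n}{\eta}+R_E(t)\eta,\\
CT^t\eta&=\textstyle\sum_n\e^{i\omega_nt}Y_n\ip{\phi_n}{\eta}+R_C(t)\eta.
\end{aligned}
\end{equation}
Both remainders have norm $O(\e^{-\alpha t/4})$ and vanish on every $\psi_n$.

For any linear filter, the $n$th Fourier coefficient of $\theta\mapsto e(t,\iota(\theta))$ is
\begin{equation}\label{eq:en}
\begin{gathered}
e_n(t)=\e^{i\omega_nt}\bigl(G_n(t)Y_n-X_n\bigr),\\
G_n(t)=D+\int_0^t\e^{-i\omega_nu}k(u)\dd u.
\end{gathered}
\end{equation}

\begin{definition}
Let $\cN=\{n:Y_n\ne0\}$. The \emph{visibility condition} is
\begin{equation}\label{eq:V}
X_n=0\quad\text{for all }n\notin\cN.\tag{V}
\end{equation}
Under \eqref{eq:V}, the \emph{visibility exponent} is
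\[
p=\sup\bigl\{q\in[0,1]:|X_n|\lesssim|Y_n|^q\text{ for }n\in\cN\bigr\}.
\]
\end{definition}
For a linear output, $|Y_n|\lesssim|X_n|$. If $\cN$ is also infinite, then
\begin{equation}\label{eq:p}
p=\liminf_{n\in\cN,\ |n|\to\infty}\frac{\log|X_n|}{\log|Y_n|}.
\end{equation}

\subsection{Koopman Strong Detectability}
Assume \eqref{eq:V}, and put $U_n=Y_n/|Y_n|$ for $n\in\cN$. We use gains of the form
\begin{equation}\label{eq:gain}
L=\sum_{n\in\cN}\ell_n\psi_nU_n^*,
\end{equation}
where $\ell_n=\ell_{-n}>0$, $\sum\ell_n<\infty$, and $\sum\jn^{2s}|Y_n|/\ell_n<\infty$. Such a gain is real and bounded.

Let $\|\eta\|\le1$. Write $\eta(t)=\check T^t\eta$, $\nu(t)=C\eta(t)$ and $\eta_n(t)=\ip{\phi_n}{\eta(t)}$. Insert \eqref{eq:modal} into $\eta(t)=T^t\eta-\int_0^tT^{t-u}L\nu(u)\dd u$. Since $R_EL=0$ and $R_CL=0$, we obtain
\begin{equation}\label{eq:bank}
\begin{aligned}
\dot\eta_n&=i\omega_n\eta_n-\ell_nU_n^*\nu,\qquad n\in\cN,\\
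\nu&=\textstyle\sum_{\cN}Y_n\eta_n+R_C(t)\eta,\\
E\eta(t)&=\textstyle\sum_{\cN}X_n\eta_n+R_E(t)\eta.
\end{aligned}
\end{equation}
On bounded time intervals $|\eta_n|\lesssim\jn^s$. The energy $W=\sum_{\cN}|Y_n||\eta_n|^2/\ell_n$ may therefore be differentiated termwise:
\[
\dot W=-2\,\Re(\nu-R_C\eta)^*\nu\le-|\nu|^2+|R_C\eta|^2.
\]
Consequently, uniformly in $t$ and $\|\eta\|\le1$,
\begin{equation}\label{eq:energy}
W(t)+\int_0^t|\nu(u)|^2\dd u\lesssim1.
\end{equation}

\begin{theorem}[Test of $\KSD$]\label{th:ksd}
For a system with a quasi-periodic attractor, the following are equivalent: the system is $\KSD$; some linear filter is convergent; \eqref{eq:V} holds. If \eqref{eq:V} holds and $\cN$ is finite, then the system is $\KED$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:conv} gives the first implication. If $Y_n=0$, then $|e_n(t)|=|X_n|$ by \eqref{eq:en}, so convergence implies \eqref{eq:V}.

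Assume \eqref{eq:V}, and take $\ell_n=\jn^{2s+r+1}|Y_n|$ in \eqref{eq:gain}. By \eqref{eq:energy}, $|\eta_n(t)|^2\lesssim\jn^{2s+r+1}$ for all $t$. Any sequence $t_j\to\infty$ has a subsequence along which each $\eta_n(t_j)$ tends to a limit $w_n$. Since $\nu\in L^2$, we have $\eta_n(t_j+u)\to\e^{i\omega_nu}w_n$, and hence
\[
\nu(t_j+u)\to\textstyle\sum_{\cN}Y_nw_n\e^{i\omega_nu},
\]
locally uniformly in $u\ge0$. This limit vanishes, again because $\nu\in L^2$. The frequencies are distinct, so every $w_n$ is zero. Thus each $\eta_n(t)\to0$, and $E\eta(t)\to0$ by dominated convergence.

If $\cN$ is finite, apply this conclusion to $\eta=\psi_n$, $n\in\cN$. It shows that the matrix of the unforced system \eqref{eq:bank} is Hurwitz. The remainders decay exponentially, and $\KED$ follows.
\end{proof}

\subsection{A Gain with a Polynomial Rate}
To obtain a rate, we give each harmonic a weight that does not depend on its amplitude:
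\begin{equation}\label{eq:optgain}
L_\star=\sum_{n\in\cN}\jn^{-r-1}\psi_n\frac{Y_n^*}{|Y_n|}.
\end{equation}
In this subsection, $\ell_n=\jn^{-r-1}$ and $\gamma_n=\ell_n|Y_n|$. Acting alone, mode $n$ would be damped at the rate $\gamma_n$. Since $Y_n$ is rapidly decreasing,
\begin{equation}\label{eq:gamma}
|X_n|+|Y_n|\lesssim\gamma_n^q\qquad(n\in\cN,\ 0<q<p).
\end{equation}
The main estimate controls the interaction of finitely many modes. Its loss is polynomial in their number and inverse separation, however small the $\gamma_n$ are.

\begin{lemma}\label{lem:finite}
Assume \eqref{eq:V} and $0<q<p$. Let $\cI\subset\cN$ have $N$ elements, whose frequencies are at least $2g$ apart, with $0<g\le1$. Suppose that
\[
\dot w_n=i\omega_nw_n-\ell_nU_n^*\nu\quad(n\in\cI),\qquad\nu=\textstyle\sum_{\cI}Y_nw_n,
\]
and $|w_n(0)|\le1$. Then $v=\sum_{\cI}X_nw_n$ satisfies
\[
|v(t)|\lesssim Ng^{-4}(1+t)^{-q},
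\]
with a constant independent of $\cI$, $g$ and $w(0)$.
\end{lemma}
\begin{proof}
For $t\le1$, use Gronwall's inequality in the maximum norm. Let $t\ge1$ and $\sigma=1/t$. The energy $\sum_{\cI}|Y_n||w_n|^2/\ell_n$ is nonincreasing, so the Laplace transforms exist at $\lambda=\sigma+i\tau$, $\tau\in\R$.

\emph{Step 1: a bound on the line.} Choose $n\in\cI$ with $\omega_n$ closest to $\tau$. For $j\ne n$ we have $|\lambda-i\omega_j|\ge g$, and
\begin{equation}\label{eq:wj}
\tilde w_j=\frac{w_j(0)-\ell_jU_j^*\tilde\nu}{\lambda-i\omega_j}.
\end{equation}
Hence $(I+F)\tilde\nu=Y_n\tilde w_n+B$, where
\[
F=\sum_{j\ne n}\frac{\gamma_jU_jU_j^*}{\lambda-i\omega_j},\qquad B=\sum_{j\ne n}\frac{Y_jw_j(0)}{\lambda-i\omega_j}.
\]
Here $|F|+|B|\lesssim g^{-1}$ and $F+F^*\succeq0$. Thus $Q=(I+F)^{-1}$ exists, $|Q|\le1$, and
\[
\Re U_n^*QU_n\ge|QU_n|^2\ge(1+|F|)^{-2}\gtrsim g^2.
\]
The equation of mode $n$ becomes
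\[
(\lambda-i\omega_n+\gamma_nU_n^*QU_n)\tilde w_n=w_n(0)-\ell_nU_n^*QB.
\]
Bounding the coefficient below by its real part gives $|\tilde w_n|\lesssim g^{-3}/(\sigma+\gamma_n)$. By \eqref{eq:gamma} and $\gamma_n^q/(\sigma+\gamma_n)\le\sigma^{q-1}$,
\[
(|X_n|+|Y_n|)|\tilde w_n|\lesssim g^{-3}\sigma^{q-1}.
\]
Therefore $|\tilde\nu|\lesssim g^{-3}\sigma^{q-1}$, and \eqref{eq:wj} gives $|\tilde w_j|\lesssim g^{-4}\sigma^{q-1}$ for $j\ne n$. Since $\sum|X_j|<\infty$,
\begin{equation}\label{eq:line}
\sup_\tau|\tilde v(\sigma+i\tau)|\lesssim g^{-4}\sigma^{q-1}.
\end{equation}

\emph{Step 2: inversion.} We argue as in \cite{leveque,spijker}. Each component of $\tilde v$ is a strictly proper rational function of degree at most $N$. Its real and imaginary parts on the line are rational in $\tau$, of degree at most $2N$. Each of them is constant or takes every value at most $2N$ times. Its total variation is thus at most $4N$ times its supremum norm. Hence
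\[
\int_\R|\tilde v'(\sigma+i\tau)|\dd\tau\lesssim N\sup_\tau|\tilde v(\sigma+i\tau)|.
\]
Now $t\,v(t)=-\frac1{2\pi}\int_\R\e^{\lambda t}\tilde v'(\lambda)\dd\tau$ and $|\e^{\lambda t}|=\e$. Together with \eqref{eq:line}, this proves the lemma.
\end{proof}

\begin{theorem}[Achievable rate]\label{th:upper}
Suppose that the system has a quasi-periodic attractor and satisfies \eqref{eq:V}. With the gain $L_\star$,
\[
\|E\check T^t\|\lesssim(1+t)^{-q}\quad\text{for every }q\in(0,p).
\]
\end{theorem}
\begin{proof}
Fix $q'\in(q,p)$ and $\delta>0$. Let $\|\eta\|\le1$ and $t\ge2$, and put $\cI=\{n\in\cN:\jn\le t^\delta\}$. Then $N\lesssim t^{r\delta}$. By Definition~\ref{def:qp}(ii), we may take $g\gtrsim t^{-\beta\delta}$.

By \eqref{eq:bank} and \eqref{eq:energy}, $|\eta_n(u)|\lesssim\jn^s+\sqrt t$ for $0\le u\le t$. Rapid decrease then gives
\[
\sum_{n\in\cN\setminus\cI}(|X_n|+|Y_n|)|\eta_n(u)|\lesssim t^{-2},\qquad0\le u\le t.
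\]
On $[0,t]$, the modes in $\cI$ thus obey the system of Lemma~\ref{lem:finite} with an added forcing. In the maximum norm, the forcing is $O(\e^{-\alpha u/4}+t^{-2})$ and the initial value is $O(t^{s\delta})$. Variation of constants and the lemma, applied with $q'$, give
\begin{align*}
|E\eta(t)|&\lesssim t^{-2}+t^{(r+4\beta)\delta}\Bigl[t^{s\delta-q'}+\int_0^t\frac{\e^{-\alpha u/4}+t^{-2}}{(1+t-u)^{q'}}\dd u\Bigr]\\
&\lesssim t^{(r+4\beta+s)\delta-q'}.
\end{align*}
Choose $\delta=(q'-q)/(r+4\beta+s)$.
\end{proof}

\subsection{Optimality of the Exponent}\label{subsec:opt}
\begin{theorem}[Optimal exponent]\label{th:lower}
Suppose that the system has a quasi-periodic attractor and satisfies \eqref{eq:V}.
\begin{enumerate}[label=(\roman*)]
\item If $p<1$, no linear filter has $\ve(t)=O(t^{-q})$ with $q>p$.
\item If $h(x)=Hx$ and $\cN$ is infinite, no Koopman--Luenberger observer has $\ve(t)=O(t^{-q})$ with $q>1$.
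\end{enumerate}
Hence, under the hypotheses of (ii), the supremum of the exponents $q\ge0$ achievable by bounded gains is the number \eqref{eq:p}. This holds both for $\ve(t)$ and for $\|E\check T^t\|$.
\end{theorem}
\begin{proof}
Suppose that $\ve(t)\lesssim(1+t)^{-q}$. Insert $k=\dot a+b$ from Lemma~\ref{lem:kernel} into \eqref{eq:en}, and integrate by parts. This gives
\begin{equation}\label{eq:Gn}
|G_n(t)|\lesssim\jn\Bigl(1+\int_0^t\ve(u)\dd u\Bigr).
\end{equation}

(i) After decreasing $q$, assume $p<q<1$. Since $|e_n(t)|\le\ve(t)$, \eqref{eq:en} and \eqref{eq:Gn} imply
\[
|X_n|\lesssim(1+t)^{-q}+\jn(1+t)^{1-q}|Y_n|.
\]
For $n\in\cN$, take $t=1/|Y_n|$ to obtain $|X_n|\lesssim\jn|Y_n|^q$. By rapid decrease, $|X_n|\lesssim|Y_n|^{q'}$ for every $q'\in(0,q)$. Thus $p\ge q$, a contradiction.

(ii) Let $q>1$ and $n\in\cN$. We compare an upper and a lower bound on
\[
\nu_n(t):=C\check T^t\psi_n=-He_n(t)=\e^{i\omega_nt}(I-HG_n(t))Y_n.
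\]
Now $\ve$ is integrable, so \eqref{eq:Gn} gives
\[
|\nu_n(t)|\lesssim\min\{(1+t)^{-q},\ \jn|Y_n|\}.
\]
Therefore
\begin{equation}\label{eq:L1}
\|\nu_n\|_{L^1}\lesssim(\jn|Y_n|)^{1-1/q},
\end{equation}
which is rapidly decreasing.

On the other hand, variation of constants gives
\[
\nu_n(t)=\e^{i\omega_nt}Y_n-\int_0^tCT^{t-u}L\nu_n(u)\dd u.
\]
Multiply by $\sigma\e^{-(\sigma+i\omega_n)t}$, integrate over $t\ge0$, and let $\sigma\downarrow0$. The left side tends to zero. By \eqref{eq:modal} and dominated convergence,
\[
\sigma\int_0^\infty\e^{-(\sigma+i\omega_n)t}CT^t\dd t\to Y_n\ip{\phi_n}{\cdot}
\]
in norm. Hence $Y_n=Y_n\ip{\phi_n}{L\tilde\nu_n(i\omega_n)}$. Since $Y_n\ne0$,
\[
1\le\|\phi_n\|\,\|L\|\,\|\nu_n\|_{L^1}\lesssim\jn^s\|\nu_n\|_{L^1}.
\]
As $\cN$ is infinite, this contradicts \eqref{eq:L1}.

The final assertion follows from (i), (ii) and Theorem~\ref{th:upper}. When $p=0$, the exponent $0$ is achieved by the gain of Theorem~\ref{th:ksd}.
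\end{proof}

\begin{remark}[Origin of the $1/t$ barrier]
A bounded gain needs an accumulated innovation of at least $\mathrm{const}\cdot\jn^{-s}$ to correct mode $n$. That mode supplies innovation of size at most $\mathrm{const}\cdot\jn|Y_n|$. Up to powers of $\jn$, an error of size $|Y_n|$ therefore lasts for a time $1/|Y_n|$. Changing the Sobolev index alters only these powers, so the optimal exponent does not depend on $s$.
\end{remark}

\begin{corollary}[Threshold for the Lyapunov inequality]\label{cor:lyap}
Suppose that the system has a quasi-periodic attractor. If \eqref{eq:V} holds and $p>1/2$, then \eqref{eq:lyap} is solvable with $L=L_\star$. If \eqref{eq:lyap} is solvable, then \eqref{eq:V} holds and $|X_n|^2\lesssim|Y_n|$, so that $p\ge1/2$.
\end{corollary}
\begin{proof}
If $p>1/2$, Theorem~\ref{th:upper} gives \eqref{eq:L2}. Conversely, assume \eqref{eq:L2}. Lemma~\ref{lem:conv} and Theorem~\ref{th:ksd} give \eqref{eq:V}. Moreover, $k\in L^2$, and $e_n=-E\check T^{(\cdot)}\psi_n$ is bounded in $L^2$ uniformly in $n$. For $n\in\cN$, some $t\le1/|Y_n|$ therefore has $|e_n(t)|\lesssim|Y_n|^{1/2}$. At this time $|G_n(t)|\lesssim\sqrt t\le|Y_n|^{-1/2}$. Now \eqref{eq:en} gives $|X_n|\lesssim|Y_n|^{1/2}$.
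\end{proof}

\subsection{Classification of Hyperbolic Systems}
The system satisfies \emph{Axiom A} if its nonwandering set in $\X$ consists of finitely many hyperbolic equilibria and a disjoint compact hyperbolic set in which periodic orbits are dense. By Smale's spectral decomposition, the latter is a finite union of transitive sets, each with dense periodic orbits \cite{smale}.

\begin{corollary}[Trichotomy]\label{cor:class}
Suppose that the system satisfies Axiom~A and that $h(x)=Hx$. Exactly one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item All of $\Xb$ is attracted to one sink, or to one limit cycle with finitely many harmonics, and \eqref{eq:V} holds. The system is $\KED$.
\item All of $\Xb$ is attracted to one limit cycle with infinitely many harmonics, and \eqref{eq:V} holds. The system is $\KSD$ but not $\KED$, and the optimal exponent is \eqref{eq:p}.
\item No strictly proper linear filter is convergent. The system is not $\KSD$, and \eqref{eq:lyap} has no solution.
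\end{enumerate}
\end{corollary}
\begin{proof}
If an equilibrium or a periodic orbit has an unstable direction, then $\chi>0$, and Theorem~\ref{th:never} gives (iii). Otherwise all of them are attracting. A transitive set containing an attracting cycle equals that cycle. The nonwandering set thus consists of finitely many sinks and attracting cycles. Their basins are disjoint and open, and cover the connected set $\Xb$, so there is only one. By compactness it attracts $\Xb$ at a uniform exponential rate. Apply Theorems~\ref{th:ksd} and~\ref{th:lower} with $r\le1$.
\end{proof}

\section{Examples}\label{sec:ex}
The reactor of \cite{tang} is exponentially stable at the origin. It belongs to case (i), with $\cN$ empty and $L=0$. We examine the other two systems of that paper, and then a family with a prescribed exponent.

\subsection{A Limit Cycle System}
Consider the van der Pol oscillator
\[
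\dot x_1=x_2,\quad\dot x_2=0.5(1-9x_1^2)x_2-x_1,\quad y=x_1.
\]
First let $\X$ be an annular trapping region around its hyperbolic limit cycle, with $0\notin\Xb$. Then $X_n=(1,i\omega_n)^\top Y_n$, so \eqref{eq:V} holds and $p=1$. The set $\cN$ is infinite. Otherwise $x_1$ would be a trigonometric polynomial of some degree $j\ge1$, and $x_1^2\dot x_1$ would contain a harmonic of order $3j$ that no other term could cancel.

Hence $L_\star$ gives an error $O(t^{-q})$ for every $q<1$, and no gain gives $q>1$. The Lyapunov inequality is solvable, although $\KED$ fails.

If $\X$ contains the origin, which is an unstable focus, then Theorems~\ref{th:never} and~\ref{th:generic} apply. Feedthrough does not help either. Every unstable pair has $\tilde\xi_2=\lambda\tilde\xi_1$, so \eqref{eq:interp} would force the second entry of $G$ to equal $\lambda$. This is incompatible with $G(\lambda)\to D$.

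\subsection{A Chaotic System}
Consider the Lorenz system
\begin{gather*}
\dot x_1=10(x_2-x_1),\qquad\dot x_2=x_1(28-x_3)-x_2,\\
\dot x_3=x_1x_2-\tfrac83x_3,\qquad y=(x_1,x_3),
\end{gather*}
on a trapping region containing the origin. A branch $x(t)$ of the unstable manifold of the origin and its mirror image $(-x_1,-x_2,x_3)$ form an unstable pair. By Theorem~\ref{th:never}, the system is not $\KSD$, and \eqref{eq:lyap} has no solution.

For this pair, $\zeta=(\xi_1,0)$ and $\tilde\xi_2=(1+\lambda/10)\tilde\xi_1$. A convergent filter would have $G_{21}(\lambda)=1+\lambda/10$, so filters with feedthrough fail as well. Yet $x_2=y_1+\dot y_1/10$, which makes the system Koopman approximately observable in the sense of \cite{tang} on every time interval.

\subsection{Polynomial Systems with a Prescribed Exponent}
Let $0<a<b<1$. On $\mathbb C^3\cong\R^6$, with coordinates $(v,w_a,w_b)$, consider
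\begin{align*}
\dot v&=(1+i)v-|v|^2v,\\
\dot w_c&=icvw_c^2-(1-c\bar v)\bigl((1-cv)w_c-1\bigr),\quad c\in\{a,b\},
\end{align*}
with $y=\Re w_a$. There is a periodic solution $v=\e^{it}$, $w_c=(1-c\e^{it})^{-1}$.

The variational equation is block triangular. The $v$-block has Floquet exponents $0$ and $-2$. The $w_c$-block has the coefficient $2i(w_c-1)-|1-cv|^2$, whose mean is $-(1+c^2)$. The cycle is therefore hyperbolic and attracting, and we take $\X$ to be a thin trapping tube around it.

Here $Y_0=1$ and $Y_n=a^{|n|}/2$ for $n\ne0$, while $|X_n|$ is comparable to $b^{|n|}$. Thus
\[
p=\frac{\log b}{\log a}.
\]
Every exponent in $(0,1)$ occurs for a polynomial system with one measured coordinate. For $b>\sqrt a$, a convergent Koopman--Luenberger observer exists, but the Lyapunov inequality has no solution.

\section{Discussions and Conclusions}
Requiring only the readout to converge extends Koopman observers from equilibria to attracting limit cycles and Diophantine tori. With linear outputs and infinitely many harmonics, the best exponent on these attractors is determined by the Fourier coefficients and never exceeds one. With linear outputs, the extension stops at the first positive Lyapunov exponent. These limits come from using an estimator that is linear in $y$. They do not constrain Kazantzis--Kravaris/Luenberger observers \cite{andrieu}, whose readout is nonlinear.

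Our negative results concern exact convergence in the worst case over initial states. They are compatible with the small finite-horizon errors reported in \cite{tang}, and with convergence along individual trajectories. We have not determined whether the exponent $p$ itself is attained, or when \eqref{eq:lyap} is solvable at $p=1/2$. Finite smoothness, Liouville frequencies and general nonhyperbolic attractors with $\chi=0$ also remain open.

\end{document}
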